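# The Best Weight in the Long-Step Variant of Renegar's Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long-step method of den Hertog, Roos, and Terlaky gives the objective cut a weight $q$ and raises the lower bound by a fraction $\theta$ of the slack in that cut. For $n$ inequalities and fixed $\theta$, its known iteration bound is $O(nL)$, and no choice of $q$ improves that bound. We show that the weight does matter. Let $1\le q\le n$, let the linesearches be exact, and fix a proximity tolerance of at most $\min\{\frac13,\frac23(1-\theta)\}$. Then the method needs $O\big((n/q+\min\{q^2,n\})L\big)$ iterations, which is $O(n^{2/3}L)$ for $q=\lceil n^{1/3}\rceil$. For each $q\le n$ we also construct linear programs with real data on which a fixed reduction of the slack in the cut takes $n/q+\min\{q^2,n\}$ iterations, up to a power of $\ln n$. Hence no weight $q\le n$ improves the exponent $\frac23$.

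## 1. INTRODUCTION

Renegar [11] obtained his $O(\sqrt n\,L)$ iteration bound from a version of Huard's method of centers [7], in which the cut $b^Ty\ge z$ is counted about $n$ times. Den Hertog, Roos, and Terlaky [3] turned this into a long-step method. They minimize

$$f(y,z)=-q\ln(b^Ty-z)-\sum_{i=1}^n\ln s_i$$

approximately, by linesearches along Newton directions, and then replace $z$ by $z+\theta(b^Ty-z)$. Their iteration bound is

$$\frac{q+n}{q-\sqrt q}\left(\frac3\theta+\frac{44q}{\sqrt q+1}+\frac{22q\theta}{1-\theta^2}\right)O(L).\tag{1}$$

For fixed $\theta$ this has order $nL$ for all $2\le q\le n$: there are $O(nL/q)$ updates, and each costs $O(q)$ linesearches. The weight seems to cancel. We ask whether it really does and, if not, which weight is best.

It does not cancel. Only $O(qL)$ of the updates can be expensive, and each of the others costs $O(1)$ linesearches. Under the restriction on the tolerance given in (2) below, the weight $q=\lceil n^{1/3}\rceil$ therefore gives $O(n^{2/3}L)$ iterations, with no change in the algorithm. Conversely, for each $q\le n$ our bound is attained, up to a power of $\ln n$, during a fixed reduction of $b^Ty-z$. The examples have real data and repeated inequalities. They show that the dependence on $n$ and $q$ is right; we make no claim that the dependence on $L$ is.

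The bound $O(nL)$ is also the standard one for the classical long-step barrier method; see Gonzaga [6] and the recent discussion by Jiang, Kyng, and Zöcklein [8]. Better long-step bounds have been obtained by changing the search direction, as in Peng, Roos, and Terlaky [9] and Ai and Zhang [1], or by recentering without Newton steps [8]. Our bound does not compete with these, or with the short-step bound. It settles the exponent for the method of [3]. Note also that for small $q$ an update with fixed $\theta$ need not reduce the barrier parameter by a fixed factor.

On the side of lower bounds, Todd and Ye [12] proved that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations for a fixed reduction of the gap. Deza, Nematollahi, and Terlaky [4] used repeated inequalities to force path-following methods to take nearly $\sqrt n$ iterations. The exponential bound of Allamigeon et al. [2] requires an enormous reduction of the gap. Powell [10] obtained a lower bound of order $n$ for Karmarkar's algorithm. None of these results covers the method considered here. The idea of prescribing the iterates first and finding the problem afterwards is familiar from performance estimation [5].

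Section 2 recalls the algorithm. Section 3 contains the lemmas for the upper bound, which is proved in Section 4. In Section 5 we construct the worst-case problems.

**NOTATION.** We write $e$ for the all-one vector, $S$ for $\operatorname{diag}(s)$, and $\|\cdot\|$ for the Euclidean norm. Logarithms of vectors are taken componentwise, and $\psi(u)=u-1-\ln u$.

## 2. THE ALGORITHM

The problem is

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A$ is an $m\times n$ matrix of rank $m$ and $b\neq0$. We assume that an interior point exists and that the optimal set is nonempty and bounded. The weight $q$ is an integer with $1\le q\le n$.

Let $g$ and $H$ be the gradient and Hessian of $f(\cdot,z)$. Put $p=-H^{-1}g$ and $\|p\|_H=(p^THp)^{1/2}$. We call $(y,z)$ *centered* if $\|p\|_H\le\epsilon$.

**LONG-STEP ALGORITHM [3].** The input is a centered pair $(y,z)=(y^0,z^0)$ and an accuracy parameter $t\ge1$. While $b^Ty-z>2^{-t}(b^Ty^0-z^0)$, do the following.

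1. (*Inner iterations.*) While $\|p\|_H>\epsilon$, replace $y$ by the minimizer of $f(\cdot,z)$ on the ray $\{y+\alpha p:\alpha>0\}$.
2. (*Update.*) Replace $z$ by $z+\theta(b^Ty-z)$.

We have written the stopping test in relative form. For integer data of length $L$ and the initialization in [3], one takes $t=O(L)$.

Let $y(z)$ be the minimizer of $f(\cdot,z)$, and put

$$\mu(z)=\frac{b^Ty(z)-z}{q},\qquad \Phi(y,z)=f(y,z)-f(y(z),z).$$

At $y(z)$ we have $AS^{-1}e=b/\mu(z)$. We use two facts from [3, Lemmas 1 and 3].

- **(F1)** A linesearch decreases $f$ by at least $\|p\|_H-\ln(1+\|p\|_H)$.
- **(F2)** If $\|p\|_H\le\frac13$, then $\Phi(y,z)\le\frac1{10}$.

In Sections 3 and 4 we assume that

$$0<\epsilon\le\tfrac13,\qquad 0<\theta\le1-\tfrac32\epsilon,\tag{2}$$

and all implied constants depend only on $\epsilon$. For example, $\epsilon=\frac13$ allows every $\theta\le\frac12$.

## 3. PRELIMINARY LEMMAS

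In this section $(y,z)$ is centered, $\Delta=b^Ty-z$, and $z'=z+\theta\Delta$. We write $\bar y,\bar s,\mu$ for $y(z)$, its slack vector, and $\mu(z)$. Primes denote the same objects for $z'$, and $h=b^T(\bar y'-\bar y)$. The lemmas have the following roles:

- Lemma 1 compares the iterate with the exact center;
- Lemma 2 compares two successive centers;
- Lemma 3 bounds the cost of an arbitrary update;
- Lemma 4 shows that an update is cheap if it hardly changes $\mu$.

**LEMMA 1.** *We have $\frac12\le\Delta/(q\mu)\le2$, $\ \Delta/(q\mu)=1+O(q^{-1/2})$, and $\|\ln s-\ln\bar s\|=O(1)$.*

*Proof.* The gradient of $f(\cdot,z)$ vanishes at $\bar y$. Hence, at any point of its domain,

$$\Phi(y,z)=q\,\psi\!\left(\frac{b^Ty-z}{q\mu}\right)+\sum_i\psi\!\left(\frac{s_i}{\bar s_i}\right).\tag{3}$$

By (F2), all arguments of $\psi$ lie in $[\frac12,2]$. On this interval $\psi(u)$, $(u-1)^2$, and $\ln^2u$ are of the same order. ∎

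**LEMMA 2.** *We have $\theta\Delta=h+q(\mu-\mu')$, and*

$$\mu'\le\Big(1-\frac{\theta q}{4n}\Big)\mu,\qquad 
\sum_i\frac{(\bar s_i'-\bar s_i)^2}{\bar s_i\bar s_i'}\le2\theta q\Big(\frac\mu{\mu'}-1\Big).$$

*Proof.* The identity follows from the definition of $\mu(z)$. The optimality conditions give the standard relations (cf. [13])

$$\sum_i\frac{\bar s_i'}{\bar s_i}=n-\frac h\mu,\qquad \sum_i\frac{\bar s_i}{\bar s_i'}=n+\frac h{\mu'}.$$

Adding them shows that the sum in the lemma equals $h(1/\mu'-1/\mu)$. Thus $h(\mu-\mu')\ge0$, and by the identity both factors are nonnegative. So $h\le\theta\Delta\le2\theta q\mu$, which gives the second inequality.

By the Cauchy–Schwarz inequality, the product of the two relations is at least $n^2$. This yields $h\le n(\mu-\mu')$. Therefore $\theta q\mu/2\le\theta\Delta\le2n(\mu-\mu')$. ∎

The next lemma is essentially Theorem 2 of [3].

**LEMMA 3.** *The update is followed by $O(1+\theta^2q)$ inner iterations.*

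*Proof.* The function $z\mapsto f(y(z),z)$ is convex, with derivative $1/\mu(z)$. By (F2) and Lemma 1,

$$\Phi(y,z')\le\tfrac1{10}-q\ln(1-\theta)-\theta\Delta/\mu=O(1+\theta\sqrt q+\theta^2q).$$

Now apply (F1). ∎

**LEMMA 4.** *There is a $\kappa>0$, depending only on $\epsilon$, such that an update with*

$$\mu/\mu'\le1+\kappa/(\theta q)\tag{4}$$

*is followed by $O(1)$ inner iterations.*

*Proof.* Put $\eta=1/(\theta\sqrt q)$. By Lemma 3 we may assume that $\eta\le\kappa$. The constants below are uniform for small $\kappa$. We show that one linesearch brings $\Phi(\cdot,z')$ down to $O(1)$.

By (4), $q(\mu-\mu')\le\kappa\mu/\theta=O(\eta^2\theta\Delta)$. Lemmas 1 and 2 then give

$$h=\theta\Delta(1+O(\eta)),\qquad b^T(\bar y'-y)=\theta\Delta(1+O(\eta)).\tag{5}$$

Consider the norm $|d|=\|S^{-1}A^Td\|$. The sum in Lemma 2 is at most $2\kappa$, so both $|\bar y'-\bar y|$ and $\|\ln\bar s'-\ln\bar s\|$ are $O(\sqrt\kappa)$. Let $v$ minimize $|v|$ subject to $b^Tv=1$. Then

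$$|v|\le\frac{|\bar y'-\bar y|}{h}=O\Big(\frac{\sqrt\kappa}{\theta\Delta}\Big),\qquad\text{and so}\qquad |v|^2=O\Big(\frac{\eta^2q}{\Delta^2}\Big).$$

In the inner product of this norm, $v$ is orthogonal to the kernel of $b^T$. Hence the Newton directions at $y$ for $z$ and $z'$ are $p_0+\sigma v$ and $p_0+\sigma'v$, with a common $p_0$ in that kernel. Writing $\gamma=e^TS^{-1}A^Tv$ and $\Delta'=(1-\theta)\Delta$, we have

$$\sigma=\frac{q/\Delta-\gamma}{|v|^2+q/\Delta^2},\qquad \sigma'=\frac{q/\Delta'-\gamma}{|v|^2+q/\Delta'^2}.$$

Since $(y,z)$ is centered,

$$|p_0|^2+\sigma^2\big(|v|^2+q/\Delta^2\big)\le\epsilon^2.$$

Thus $|p_0|\le\epsilon$ and $\gamma=q/\Delta+O(\sqrt q/\Delta)$. It follows that $\sigma'=\theta\Delta'(1+O(\eta))$.

Take $\alpha=b^T(\bar y'-y)/\sigma'$ and $\tilde y=y+\alpha(p_0+\sigma'v)$. By (5), $\alpha=(1+O(\eta))/(1-\theta)$. By (2), for $\kappa$ small enough,

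$$|\tilde y-y|\le\tfrac23(1+O(\eta))+O(\sqrt\kappa)\le\tfrac34 .$$

So $\tilde y$ is an interior point and $\|\ln\tilde s-\ln s\|=O(1)$. Together with Lemma 1 this gives $\|\ln\tilde s-\ln\bar s'\|=O(1)$. Moreover, $b^T\tilde y=b^T\bar y'$. Hence (3), applied to $z'$, gives $\Phi(\tilde y,z')=O(1)$. The exact linesearch does at least as well, and (F1) completes the proof. ∎

## 4. CONVERGENCE ANALYSIS

**THEOREM 1.** *Under (2), the algorithm makes $O(nt/(\theta q))$ updates.*

*Proof.* If the algorithm continues after an update, then $\Delta>2^{-t}(b^Ty^0-z^0)$. By Lemma 1,

$$\mu>2^{-t-2}\mu(z^0).\tag{6}$$

Now use the first inequality of Lemma 2. ∎

**THEOREM 2.** *Under (2), and for $1\le q\le n$, the total number of inner iterations is*

$$O\!\left(\Big(\frac{n}{\theta q}+\min\{\theta^3q^2,\ \theta n\}\Big)\,t\right).$$

*Proof.* If $\theta^2q\le1$, this follows from Theorem 1 and Lemma 3. Otherwise $\theta q>1$. The updates satisfying (4) cost $O(nt/(\theta q))$ inner iterations in total. Every other update divides $\mu$ by more than $1+\kappa/(\theta q)$. By (6) and Theorem 1, there are $O(\min\{\theta q,\,n/(\theta q)\}\,t)$ such updates. Each costs $O(\theta^2q)$, by Lemma 3. ∎

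With $t=O(L)$ we obtain the following, still under (2):

- if $\theta$ is fixed and $q=\lceil n^{1/3}\rceil$, the iteration bound is $O(n^{2/3}L)$;
- if $\theta\ge n^{-1/2}$ and $q=\lceil n^{1/3}\theta^{-4/3}\rceil$, it is $O(\theta^{1/3}n^{2/3}L)$.

The bound (1) has order at least $\theta nL$ for every $q$. So we gain a factor of order $(\theta\sqrt n)^{2/3}$.

## 5. CONSTRUCTING WORST-CASE PROBLEMS

In this section $\theta\in(0,1)$ is fixed, implied constants depend only on $\theta$, and $n$ is sufficiently large. We first choose the values that the slacks take during the run, and then recover the problem from them.

Let $\tau$ and $s_1,\dots,s_n>0$ be functions of a *time* $l$, which ranges over a finite interval of integers. Suppose that $\tau+\sum x_is_i$ is constant for some $x>0$. Parametrize the affine hull of the vectors $(s_i(l))_i$ as $c-A^Ty$, with $A$ of full row rank, and put $b=Ax$. This defines a problem (D), whose optimal set is nonempty and bounded because $x>0$. Time $l$ corresponds to an interior point $y^l$ with $b^Ty^l=\tau(l)$, up to a constant that we absorb in $z$.

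We treat the *cut* $\tau-z$ as a further slack, of multiplicity $q$. Sums over slacks always count multiplicities. Relative to a current time $k$, we put

$$\hat s(l)=\frac{s(l)}{s(k)}-1,\qquad s^\pm=\hat s(k\pm1).$$

**LEMMA 5.** *Let $z<\tau(k)$, and let the sums below run over all slacks, including the cut.*

- **(C)** *If $\sum\hat s\equiv0$, then $y^k=y(z)$.*
- **(N)** *If $\alpha>0$ and $\sum(1-s^+/\alpha)\hat s\equiv0$, then $y^{k+1}=y^k+\alpha p$, and $\|p\|_H\ge|s^+|/\alpha$ for every slack.*
- **(L)** *If $\sum s^-=0$, then $y^k$ minimizes $f(\cdot,z)$ on the line through $y^{k-1}$ and $y^k$.*

*Proof.* The vectors $y^l-y^k$ span the space, and at $y^k$ we have

$$g^T(y^l-y^k)=-\sum\hat s(l),\qquad (y^{k+1}-y^k)^TH(y^l-y^k)=\sum s^+\hat s(l).\qquad∎$$

We shall solve these equations by Brouwer's theorem.

### The construction

Put $W=\lceil\ln n\rceil$, assume that $W^{100}\le q\le n$, and let

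$$\rho=W^3,\quad \Lambda=W^7,\quad w'=W^{31},\quad G=\rho^2w'=W^{37},\quad w=W^{80},$$

$$N=\lfloor q/W^{90}\rfloor,\qquad K=\Big\lceil\min\Big\{\frac q{4G},\frac n{8q}\Big\}\Big\rceil,$$

$$n_0=n-K\big(N+2w'+2w(N-2)\big).$$

Then $n_0\ge n/2$. Also, $\rho^W$ exceeds every fixed power of $n$.

*The centers.* Let

$$\varphi(u)=1-\frac{qu+Gu^2}{n_0},\qquad \Delta(u)=\frac{q\,\varphi(u)}{q+2Gu}.$$

Between $0$ and the positive root of $\varphi$, the function $\Delta$ decreases from $1$ to $0$, with slope at least $-3$. Start with $\tau_0=0$ and $z_0=-1$. Given $\Delta_a=\tau_a-z_a=\Delta(\tau_a)$, put $z_{a+1}=z_a+\theta\Delta_a$, and let $\tau_{a+1}$ be the solution of $u-z_{a+1}=\Delta(u)$ in that interval. Then $\theta\Delta_a/4\le\tau_{a+1}-\tau_a\le1$. For $a<K$ we therefore have $\varphi(\tau_a)\ge\frac12$ and $\Delta_a\ge\frac14$. We put

$$J_a=\frac q{(1-\theta)\Delta_a}-\frac q{\Delta_a}=\Theta(q).$$

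*The times.* These are $0,\dots,KN$. Time $l$ belongs to *phase* $a(l)=\lfloor l/N\rfloor$. For $a<K$, phase $a$ consists of the *center* $aN$ and the *detour* $I_a=\{aN+1,\dots,aN+N-1\}$. Define

$$d_a(l)=1+|a-a(l)|,\qquad \Pi_a(l)=(\tau_{a(l)}-\tau_a)^2 .$$

Outside phase $a$ we have $\Pi_a=\Theta(d_a^2)$.

For a function $Y$ of time, let $\|Y\|_a$ be the least $M$ such that $|Y-\beta\Pi_a|\le Md_a$ for some $|\beta|\le M$. This is a norm, and $|Y|\le2\|Y\|_a\,d_a^2$. If $k$ is in phase $a$, then

$$\|Y-Y(k)\|_a\le4\,d_{a'}(k)\,\|Y\|_{a'}.\tag{7}$$

Indeed, $d_{a'}(l)\le d_a(l)d_{a'}(k)$, and $\Pi_{a'}(l)-\Pi_{a'}(k)=\Pi_a(l)+2(\tau_{a(l)}-\tau_a)(\tau_a-\tau_{a'})$.

For $k=aN+i\in I_a$, put $D_k=\rho^{\min(i,W)}$ and $\alpha_k=2D_k$, and let

$$E_k(l)=\begin{cases}\rho^{\min(k-l,W)},& l\in I_a,\ l\le k,\\ D_k+l-k,& l\in I_a,\ l>k,\\ D_k+(q/w)(1+\Pi_a(l)),& l\notin I_a.\end{cases}$$

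For $j,k\in I_a$ and every $l$ we have

$$D_j\le E_j(k)D_k,\qquad E_j(l)\le E_j(k)E_k(l).\tag{8}$$

The first inequality is immediate. It implies the second if $l\notin I_a$ or $k<j<l$. If $k$ lies between $j$ and $l$, the second follows directly from the definition. In the remaining cases $E_j(l)\le E_j(k)$.

*The slacks.* There are $n$ of them, of five kinds. Here $0\le a<K$.

1. The slack $B$ has multiplicity $n_0$, and $B(l)=\varphi(\tau_{a(l)})+\varphi'(\tau_{a(l)})(\tau(l)-\tau_{a(l)})$.

2. The slack $R_a$ has multiplicity one. It equals $1+\rho^2\Pi_a$ outside $I_a$, $\rho/q$ at time $aN+1$, and $1/q$ on the rest of $I_a$.

3. For $j=aN+i$ with $2\le i\le N-1$, the slacks $T_j$ and $2-T_j$ have multiplicity $w$ each. Let $W_j=\min(i-1,W)$ if $i\le N-2$, and $W_j=2$ if $i=N-1$. Put $T_j(j-W_j+r)=\rho^{-r}$ for $0\le r\le W_j$. If $i\le N-2$, also put $T_j(j+1)=T_j(j)$. At all other times $T_j=1$. In particular, $T_j=1$ at the first two times of every phase.

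4. The two slacks $Z_{a,\pm}=1+\sigma_a\pm\delta_a$ have multiplicity $w'$ each.

5. For each $k\in I_a$, the slack $Q_k$ has multiplicity one.

The slacks $R_a$ and $T_j$ stop the linesearches. The $Z_{a,\pm}$ will enforce the equations at the centers, and $Q_k$ will steer the Newton direction at time $k$. Most $Q_k$ have almost the same value at all centers. This is why a long detour is compatible with a small change in $\mu$.

The unknowns are the functions $\tau,\sigma_a,\delta_a,Q_k$. We call them *admissible* if the following hold for all $a<K$ and $k=aN+i\in I_a$.

- **(A1)** $\tau(aN)=\tau_a$ and $\tau(KN)=\tau_K$. The number $J_a(\tau(k)-\tau(k-1))$ lies in $[q/(2\rho),\,2q/\rho]$ if $i=1$, and in $[w\rho/2,\,2w\rho W]$ if $i\ge2$.
- **(A2)** $\sigma_a$ and $\delta_a$ vanish at time $aN$. On $I_a$ we have $|\sigma_a|\le\frac1{20}$ and $|\delta_a-\frac12|\le\frac1{20}$. For some $\beta_\pm\in[\rho^2/3,\,2\rho^2]$ we have $|Z_{a,\pm}-\beta_\pm\Pi_a|\le W^4d_a$.
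- **(A3)** $Q_k\le\Lambda wE_k$ and $Q_k(k)\le\Lambda\sqrt w$. Moreover $Q_k(l)\ge\sqrt w/\Lambda$ for $l\in\{k-1,k\}\cap I_a$, and $Q_k(l)\ge wE_k(l)/\Lambda$ for all other $l$.
- **(A4)** $Q_k=\text{constant}+U_k+Y_k$, where $|U_k(l)|\le\Lambda wD_k2^{-|l-k|/W}$ and $\|Y_k\|_a\le\Lambda q$.

The admissible set is compact and convex. It is nonempty: take any $\tau$ satisfying (A1), $\sigma_a=\rho^2\Pi_a$, $\delta_a=\frac12$ on $I_a$ and $0$ elsewhere, and $Q_k=wE_k$ except that $Q_k(k)=\sqrt w$.

From now on the unknowns are admissible. Since $Nw\rho W/q=o(1/\rho)$, we have on $I_a$

$$\tau-\tau_a=(1+o(1))\big(\tau(aN+1)-\tau_a\big)=\Theta(1/\rho).\tag{9}$$

All $n$ slacks are positive. For $k$ in phase $a$, the definition of $B$ gives

$$n_0\hat B=-\frac{q\,\varphi(\tau_a)}{\Delta_aB(k)}\,(\tau-\tau(k))-\frac{G}{B(k)}\,\pi_a,\tag{10}$$

where

$$\pi_a(l)=(\tau(l)-\tau_a)^2-(\tau(l)-\tau_{a(l)})^2=\Pi_a(l)+O(d_a(l)/\rho).$$

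Note that $\pi_a=0$ on phase $a$.

### The estimates

We call certain slacks *minor* at time $k$. If $k=aN$, they are all $R_{a'}$, all $Q_j$, and the $Z_{a',\pm}$ with $a'\ne a$. If $k\in I_a$, they are all $Z_{a',\pm}$, the $R_{a'}$ with $a'\ne a$, and the $Q_j$ with $j\ne k$. For $k\in I_a$, we call a function *small* if it has a decomposition as in (A4), with both bounds multiplied by $o(1)$.

**LEMMA 6.** *(a) Let $k=aN$. The functions $\sum_{\rm minor}\hat s$ and $\sum_{\rm minor}s^+\hat s$ have $\|\cdot\|_a$-norm $O(w'W)$, and they are $O(w'/W)$ on phase $a$.*

*(b) Let $k=aN+i\in I_a$. Minor slacks satisfy $s^+=O(\Lambda^2)$ if $i<N-1$, and $|s^+|\le n^2$ if $i=N-1$. Furthermore,*

$$|\hat Q_k|+\sum_{\rm minor}|\hat s|=O(W^{58}E_k).$$

*The function $\mathcal E=\sum_{\rm minor}(1-s^+/\alpha_k)\hat s$ is small, and $\mathcal E=O(W^{72}E_k)$.*

*Proof.* We first bound $s^+$. For $j\neq k$, (A3) gives

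$$Q_j(k+1)/Q_j(k)\le\Lambda^2\max\{1,\ E_j(k+1)/E_j(k)\}.$$

The last ratio is at most $2$ if $k+1$ is in phase $a$, and is $O(q)$ otherwise. In these two cases the other minor slacks have $s^+=O(1)$ and $s^+=O(\rho^2)$, respectively. This proves the claims on $s^+$. It also shows that the coefficients in $\mathcal E$ are $O(\Lambda^2)$.

*The slacks $R$ and $Z$.* Let $a'\ne a$ and $d=d_{a'}(k)$. The slacks $R_{a'}$ and $Z_{a',\pm}$ have $\|\cdot\|_{a'}$-norm $O(\rho^2)$, and value $\Omega(\rho^2d^2)$ at $k$. By (7), they satisfy $\|\hat s\|_a=O(1/d)$. On phase $a$, (A2) gives the sharper bound $\hat Z_{a',\pm}=O(1/(W^2d))$. Also $\sum_{a'}1/d=O(W)$. Those of $R_a$ and $Z_{a,\pm}$ that are minor satisfy $\|\hat s\|_a=O(\rho^2)$.

*Far slacks $Q_j$.* Call $j$ *near* if $j,k\in I_a$ and either $k\le j\le k+W$ or $j\le aN+W$. Call it *far* otherwise. For far $j$, with $d=d_{a(j)}(k)$, (A3) gives

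$$Q_j(k)=\Omega\big((wD_j+qd^2)/\Lambda\big).$$

We claim that for any coefficients $|\lambda_j|\le1$,

$$\Big\|\sum_{j\ \rm far}\lambda_j\hat Q_j\Big\|_a=O(\Lambda^2W^2).\tag{11}$$

Use (A4). The $U_j$ contribute a function bounded by $O(\Lambda^2W)$, by summing geometric series. By (7), $Y_j$ contributes norm $O\big(\Lambda^2qd/(wD_j+qd^2)\big)$. For each of the first $W$ times of a detour this is $O(\Lambda^2/d)$, which sums to $O(\Lambda^2W^2)$. All other $j$ have $D_j=\rho^W$ and together contribute $o(1)$. This proves (11).

If $k$ is a center, every $j$ is far. Since $\Lambda^4W^2=w'/W$, part (a) follows.

Now let $k\in I_a$. Any combination of the minor $\hat s$ treated so far, with coefficients of modulus at most one, has norm $O(G)$. Choosing signs for a given $l$ shows that their share of $\sum|\hat s(l)|$ is $O(Gd_a(l)^2)=O(GE_k(l))$. Their share of $\mathcal E$ has norm $O(\Lambda^2G)=o(q)$.

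*Near slacks $Q_j$.* There are at most $2W+1$ of these. By (A3),

$$Q_j(k)\ge\frac{\sqrt w\,E_j(k)}{\rho\Lambda}=W^{30}E_j(k).$$

With (8) this gives $|\hat Q_j|\le1+W^{57}E_k$. Both pointwise bounds in (b) follow.

Finally, the coefficient of a near $Q_j$ in $\mathcal E$ is $O(W^{-16})/E_j(k)$. So the $Y_j$ contribute norm $o(\Lambda q)$. By (8), the $U_j$ with $j>k$ contribute $o(\Lambda wD_k)2^{-|l-k|/W}$. For $j<k$ we have $D_j\le E_j(k)$, so these $U_j$ contribute a function bounded by $o(\Lambda w)=o(q)$. Thus $\mathcal E$ is small. ∎

For $k\in I_a$ we use the cut $\tau-z_{a+1}$, and define

$$S_k=\sum_{s\ne Q_k}\Big(1-\frac{s^+}{\alpha_k}\Big)\hat s,\qquad 
\Gamma_k=-\frac1{\alpha_k}\sum_{s\ne Q_k}s^-s^+,\qquad 
V_k=\sum_{s\ne B,\ \rm cut}s^- .$$

**LEMMA 7.** *Let $k=aN+i\in I_a$.*

*(a) $S_k$ is small and $|S_k|=O(\rho^2wE_k)$. For $l\ne k-1,k$ we have $S_k(l)\ge\Omega(wE_k(l)/\rho^2)$.*

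*(b) If $i=1$, then $\Gamma_k=(1+o(1))\,q/(2\rho^2)$. If $i\ge2$, then $-1\le\Gamma_k\le O(w\rho W)$.*

*(c) If $i=1$, then $V_k=(1+o(1))\,q/\rho$. If $i\ge2$, then $(1-o(1))w\rho\le V_k\le(1+o(1))w\rho W$.*

*Proof.* (a) The terms of $T_j$ and $2-T_j$ cancel unless $j\in I_a$ and $k-1\le j\le k+W$. For $s=T_j$ and $s=R_a$ we have $-1\le s^+\le\alpha_k/2$. Using (9) and (10), we obtain

$$S_k=(1+o(1))J_a(\tau-\tau(k))+O(G)\pi_a+\lambda\hat R_a+w\sum_j\lambda_j\hat T_j+O(wW)+\mathcal E.\tag{12}$$

Here the sum runs over the indices just named, the coefficients do not depend on $l$, and $\lambda,\lambda_j\in[\frac12,\frac32]$. The term $O(wW)$ is a bounded function coming from the slacks $2-T_j$.

Each $\hat T_j$ in (12) is a constant plus a function that is bounded by $D_k$ and supported in $|l-k|\le W+1$. The other terms, apart from $\mathcal E$, have norm $O(\rho^2q)=o(\Lambda q)$. So $S_k$ is small. The upper bound follows termwise from (A1), using $0<1+\hat T_j\le E_k$ and, on $I_a$, $|l-k|\le E_k(l)$.

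For the lower bound we may ignore $\mathcal E$, because $W^{72}=o(w/\rho^2)$.

First let $l=k-r\in I_a$ with $r\ge2$. One of $T_k$ and $T_{k-1}$ satisfies

$$1+\hat T(l)\ge\max\{\rho^2,\ E_k(l)/\rho\}.$$

The negative terms in (12) total $O(rw\rho W)$. Now $r\rho W=o(\rho^2)$ if $r\le W$, and $r\rho W=o(\rho^{W-1})$ in any case. This gives the bound.

For all other $l\neq k-1,k$ we have

$$w\sum_j\lambda_j\hat T_j(l)\ge\frac{wD_k}{2\rho^2}-O(wW).$$

This is trivial for $i\le2$, and it comes from $T_{k-1}$ for $i\ge3$. Three cases remain.

- If $l\in I_a$ and $l>k$, the first term of (12) is at least $w\rho(l-k)/3$, while $\hat R_a\ge-1$.
- If $l=aN$, then $i\ge2$. Here $\hat R_a(l)=q-1$, while the first term is $O(q/\rho)$.
- If $l$ is outside phase $a$, then $\hat R_a(l)=\Omega(q\rho\,d_a(l)^2)$, while the first two terms are $O(q\,d_a(l)^2)$.

In each case the positive term also absorbs $O(wW)$, and the lower bound follows.

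(b) Let $i\le N-2$, and consider the contributions to $\alpha_k\Gamma_k$. The cut and $B$ give $O(wW)$. By Lemma 6, the minor slacks give $O(W^{72}E_k(k-1))$.

If $i=1$, then $E_k(k-1)\le2q/w$ and all $T_j^-$ vanish. The slack $R_a$ gives $(1+o(1))q/\rho$, which dominates, and $\alpha_k=2\rho$.

If $2\le i\le N-2$, then $E_k(k-1)=\rho$ and $R_a^+=0$. The slacks $T_j$ and $2-T_j$ give nonnegative amounts with total $O(w\rho W)$. Among them $T_{k+1}$ gives at least $w\rho/2$. So $0<\Gamma_k=O(w\rho W)$.

If $i=N-1$, then $s^-=0$ for $T_{k-1}$. Every other slack in the sum has $|s^+|\le n^2$ and $|s^-|\le n$. Since $\alpha_k=2\rho^W$, we get $|\Gamma_k|\le1$.

(c) The minor slacks and $Q_k$ contribute $O(W^{58}E_k(k-1))$, which is negligible in both cases. If $i=1$, the only other contribution is $R_a^-=q/\rho-1$. If $i\ge2$, then $T_j^-=\rho-1$ for at least one and at most $W$ indices $j$, and the remaining slacks contribute $O(wW)$. ∎

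**LEMMA 8.** *There is an admissible choice such that, for every $a<K$:*

- *(C) holds at time $aN$ with $z=z_a$;*
- *(N) holds at every time of phase $a$ with $z=z_{a+1}$;*
- *(L) holds at every time of $I_a$ with $z=z_{a+1}$.*

*Proof.* We define a continuous map of the admissible set into itself. Tildes denote the new values.

*The objective.* By (9) and (10), the cut and $B$ contribute $-\nu_k(\tau(k)-\tau(k-1))$ to (L), where

$$\nu_k=\frac q{\tau(k)-z_{a+1}}-\frac{q\,\varphi(\tau_a)}{\Delta_aB(k)}=(1+o(1))J_a .$$

Keep $\tau$ unchanged at the multiples of $N$, and put $\tilde\tau(k)-\tilde\tau(k-1)=V_k/\nu_k$ for $k\in I_a$. By Lemma 7(c), (A1) is preserved.

*The slacks $Q_k$.* Let $\zeta_k>0$ solve $\alpha_k\zeta_k(1+\zeta_k)=S_k(k+1)$. Since $D_k\le E_k(k+1)\le2D_k$, Lemma 7(a) gives $\Omega(\sqrt w/\rho)\le\zeta_k\le O(\rho\sqrt w)$. Put

$$\tilde Q_k(l)=\zeta_k+S_k(l)\quad(l\ne k-1),\qquad 
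\tilde Q_k(k-1)=\zeta_k+\frac{\zeta_k}{1+\zeta_k}\,\Gamma_k .$$

Since $\rho^2=o(\Lambda)$, Lemma 7(a) and (b) give (A3). The special definition at $k-1$ changes $\zeta_k+S_k$ by $O(\rho^2q)=o(\Lambda q)$ at a single time. As $S_k$ is small, (A4) is preserved too.

*The slacks $Z_{a,\pm}$.* At $k=aN$ put

$$X_1=\frac1{2w'}\Big(\sum_{\rm minor}\hat s-\frac{G\pi_a}{B(k)}\Big),\qquad 
X_2=\frac1{2w'}\Big(\sum_{\rm minor}s^+\hat s-B^+\frac{G\pi_a}{B(k)}\Big),$$

$$\tilde\sigma_a=-X_1,\qquad 
\tilde\delta_a=\frac{\tau-\tau_a}{2(\tau(k+1)-\tau_a)}-\frac{\sigma_a(k+1)\,\tilde\sigma_a+X_2}{\delta_a(k+1)} .$$

Both functions vanish at $k$. By Lemma 6(a) and (9), $\tilde\sigma_a=o(1)$ and $\tilde\delta_a=\frac12+o(1)$ on $I_a$. Using also $B^+=O(1/\rho)$, we get

$$\tilde Z_{a,\pm}=\frac{\rho^2}{2B(k)}\Big(1\mp\frac{\sigma_a(k+1)}{\delta_a(k+1)}+o(1)\Big)\Pi_a+O(\rho\,d_a),$$

where the coefficient of $\Pi_a$ does not depend on $l$. Since $\frac12\le B(k)\le1$ and $|\sigma_a(k+1)/\delta_a(k+1)|\le\frac19$, (A2) is preserved.

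By Brouwer's theorem the map has a fixed point. We check the equations there.

Let $k\in I_a$. Equation (L) holds by the definition of $\tilde\tau$. We have $Q_k(k)=\zeta_k$ and $Q_k^+=\alpha_k(1+\zeta_k)$, so $1-Q_k^+/\alpha_k=-\zeta_k$. This gives (N), with $\alpha=\alpha_k$, at every $l\ne k-1$. Moreover $Q_k^-Q_k^+=\alpha_k\Gamma_k$, that is, $\sum s^-s^+=0$. Together with (L), this gives (N) at $l=k-1$.

Let $k=aN$. The terms of $T_j$ and $2-T_j$ cancel in $\sum\hat s$. By (10), the equation $\sigma_a=-X_1$ is then exactly (C) for $z_a$. For the new cut $\tau-z_{a+1}$ we therefore have $\sum\hat s=J_a(\tau-\tau_a)$.

The slacks $Z_{a,\pm}$ contribute $2w'\big(\sigma_a(k+1)\sigma_a+\delta_a(k+1)\delta_a\big)$ to $\sum s^+\hat s$, and all $T_j^+$ vanish. So (10) and the equation for $\delta_a$ give $\sum s^+\hat s=\gamma(\tau-\tau_a)$ for some number $\gamma$. Evaluating at $k+1$ shows that $\gamma>0$. Hence (N) holds with $\alpha=\gamma/J_a$. ∎

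### The lower bound

**THEOREM 3.** *Fix $0<\theta<1$, and let $0<\epsilon\le\frac13$ and $t\ge\log_2(8/(1-\theta))$. For all sufficiently large $n$ and every $1\le q\le n$, there is a problem (D) with $n$ inequalities and real data, and a start $y^0=y(z^0)$, for which the number of inner iterations is*

$$\Omega\!\left(\frac nq+\frac{\min\{q^2,n\}}{\ln^{127}n}\right).$$

*Proof.* It suffices to attain each term separately.

For the first term, maximize a scalar $y$ subject to $n$ copies of $y\le0$. Each linesearch ends at $y(z)=nz/(n+q)$. Since $z<y$, it multiplies $|y|$ by at least $n/(n+q)$. Put $\Delta^*=q|y|/n$. Throughout the run $y-z\le\Delta^*$, and

$$\|p\|_H\ge\frac1{\sqrt2}\Big(1-\frac{y-z}{\Delta^*}\Big).$$

So an update is made only when $y-z\ge\Delta^*/2$. The algorithm therefore cannot stop before $|y|\le|y^0|/4$, and this takes at least $n/q$ linesearches.

If $q<W^{100}$, the first term dominates the second. Otherwise take the functions of Lemma 8. Equation (C) at time $0$ supplies the vector $x>0$, so these functions define a problem (D). Start at $(y^0,z_0)$.

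At a time $k\in I_a$, Lemma 5 gives $\|p\|_H\ge Q_k^+/\alpha_k>1$, so the proximity test fails. The test also fails at $y^{aN}$ after the update. Indeed, by (F1), two linesearches from that point decrease $f$ by at least $1-\ln2$, which (F2) excludes for a centered pair.

By Lemmas 5 and 8, the algorithm thus visits $y^0,y^1,\dots,y^{KN-1}$, updates exactly at the centers, and does a linesearch from each of these points. It does not stop earlier, because after each of these updates $b^Ty-z=(1-\theta)\Delta_a\ge(1-\theta)/4$, while $\Delta_0=1$. Finally,

$$KN\ge\frac{\min\{q^2,n\}}{16\,W^{127}}.\qquad∎$$

Now fix $\theta$ and $\epsilon$ as in (2), and fix $t$ as in Theorem 3. Up to a power of $\ln n$, which we have not tried to minimize, Theorems 2 and 3 show that the worst-case number of inner iterations is

- $n/q$, if $1\le q\le n^{1/3}$;
- $q^2$, if $n^{1/3}\le q\le n^{1/2}$;
- $n$, if $n^{1/2}\le q\le n$.

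Every weight $q\le n$ requires $\Omega(n^{2/3}/\ln^{43}n)$ inner iterations on some problem, and the weight $q=\lceil n^{1/3}\rceil$ requires $O(n^{2/3})$ on all problems.
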